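# Near-linear measurement bounds for Tree-based Orthogonal Matching Pursuit with a decaying sparse-tree prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree-based Orthogonal Matching Pursuit (TOMP) examines only the nodes lying at most $d$ levels below those it has already selected. Its published recovery condition is based on coherence and, in high dimension, requires of order $K^2$ measurements for $K$ coefficients. We consider a fixed signal supported on a rooted set of $K$ nodes and depth $L$ in a binary forest, with magnitudes that do not increase along any branch. For every value of the relaxation parameter, TOMP recovers such a signal in $O(K)$ iterations, with high probability, from $O\big(K(d+d^{-1}\log 2L)\big)$ Gaussian measurements. This order is necessary when the relaxation parameter is $1$ and the forest consists of $K/2$ complete binary trees of height $L$, with $2\le L\le K/2\le 2^{L/8}$ and $d\le L$. We also give a deterministic condition, and show that the published one is insufficient for its stated signal model.

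*Keywords:* Compressed Sensing, sparse-tree prior, Orthogonal Matching Pursuit, Gaussian measurements

## 1. Introduction

A tree prior can reduce both the number of measurements of a sparse signal and the number of columns that a decoder inspects. TOMP [1,2] was designed to exploit both savings. The only recovery theorem for it that we know, Theorem 6.4 of Bui, La and Do [1], has the same form as the coherence condition for Orthogonal Matching Pursuit (OMP), and shows no saving in measurements.

This paper makes three contributions, all for the original selection rule on binary forests.

1. For a fixed signal whose magnitudes do not increase along branches, $O(K(d+d^{-1}\log 2L))$ Gaussian measurements suffice with high probability (Theorem 5.6). The theorem also covers noise and, through an effective sparsity, signals that are not monotone.
2. This order is attained on a family of complete binary forests when the relaxation parameter is $1$ (Theorem 5.8). On these forests, with signal length $N$, TOMP needs $\Theta(K\log\log N)$ measurements for fixed $d$ and $\Theta(K\sqrt{\log\log N})$ for the best $d$.
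3. A restricted isometry condition gives uniform recovery (Theorem 5.4). For $d=1$ and signals whose energy decays geometrically below each node, it requires only $O(K)$ measurements.

Section 2 reviews earlier work. Sections 3 and 4 describe the model and the algorithm. The analysis is in Section 5, and Sections 6 and 7 discuss its scope and conclude.

## 2. Background

### 2.1. The sparse inverse problem on a forest

We observe $b=Ax+\zeta$, where $A$ is an $M\times N$ matrix with columns $a_i$ and $\zeta$ is noise. The indices are the nodes of a forest in which each node has at most two children. Roots have depth $0$. A set is *rooted* if it contains all roots and the parent of each of its other members.

There are at most $4^s$ rooted sets with at most $s$ nodes. Indeed, such a set is determined by listing its nodes breadth first, with two bits per node to record which children belong to it.

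The norm $\|\cdot\|$ is Euclidean, and $x_U$ is $x$ with the entries outside $U$ set to zero. The letters $c,C$ denote positive absolute constants that may change between occurrences.

Let $\delta_s$ be the least $\delta$ such that $\big|\|Av\|^2-\|v\|^2\big|\le\delta\|v\|^2$ for all $v$ supported in a rooted set of at most $s$ nodes. We call $A$ *Gaussian* if its entries are independent $N(0,1/M)$ variables. For such $A$, the standard subspace embedding estimate and the count above give [10,11]
$$
\Pr(\delta_s>\delta)\le2e^{-c\delta^2M}\qquad\text{if }0<\delta\le1/3\text{ and }M\ge C\delta^{-2}s. \tag{1}
$$

### 2.2. Existing guarantees for OMP

Tropp [3] proved the coherence condition for OMP, and Herzet et al. [5] refined it for a partly known support. A fixed $K$-sparse signal is recovered from $O(K\log N)$ Gaussian measurements [6,7]. By allowing wrong selections, Zhang [8] obtained uniform recovery in $O(K)$ iterations under a constant restricted isometry bound; see also [9].

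These arguments compare the selected column with every missing column of the support. That comparison is unavailable for TOMP, since most missing nodes may lie outside its search range.

### 2.3. Model-based reconstruction algorithms

Methods based on tree projections recover all tree-sparse signals from $O(K)$ measurements [10–13], but they work with all $N$ coordinates in every iteration. StructOMP [14] searches a family of blocks covering the index set and selects by gain per unit of coding complexity. Top-down searches that avoid most of the tree have been analyzed for adaptively chosen measurements [15]. Here the measurements are nonadaptive and the search is local.

## 3. The sparse-tree model of signals

### 3.1. The model

Throughout, $x$ is supported in a rooted set $T$ of $K$ nodes, all of depth at most $L$, where $L\ge1$. The integer $d\ge1$ is the search depth of the algorithm.

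**Definition 3.1 (Effective sparsity).** A *window* of a node $u$ is a path of $d$ consecutive non-root nodes, all strict ancestors of $u$. Put
$$
w_u=\max\Big\{1,\ \max_{P\text{ window of }u}\frac{d\,x_u^2}{\|x_P\|^2}\Big\},\qquad K_*=\sum_{u\in T}w_u ,
$$
with $w_u=1$ if $x_u=0$ or $u$ has no window. We assume that $K_*<\infty$.

For a non-root $f\in T$, let $T_f$ consist of $f$ and its descendants in $T$. Let $W_f$ be the set of nodes of $T_f$ fewer than $d$ levels below $f$, and let $D_f=\{u\in T_f\setminus W_f:x_u\ne0\}$. Each $u\in D_f$ has a window $P(f,u)\subseteq W_f$ that starts at $f$.

**Definition 3.2 (Hidden energy ratio).** Put
$$
\kappa_f=\sum_{u\in D_f}\frac{x_u^2}{\|x_{P(f,u)}\|^2},\qquad \kappa=\max_f\kappa_f .
$$

By definition, $\kappa_f\le d^{-1}\sum_{u\in T_f}w_u$. Each node belongs to at most $L$ of the sets $T_f$. Hence, for any set $F$ of non-root nodes of $T$ none of which is an ancestor of another,
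$$
\sum_{f\in F}\kappa_f\le\frac{K_*}{d},\qquad\sum_{\text{all }f}\kappa_f\le\frac{LK_*}{d}. \tag{2}
$$

### 3.2. Examples

*Example 1.* Call $x$ *monotone* if no coefficient exceeds its parent in magnitude. Then $K_*=K$ for every $d$. More generally, if no coefficient exceeds $\beta\ge1$ times any of its ancestors in magnitude, then $K_*\le\beta^2K$. If $d\ge L$, then $K_*=K$ without any decay assumption.

*Example 2.* Suppose that the squared coefficients of the children of each node sum to at most $\gamma<1$ times the squared coefficient of that node. For $d=1$ we then have $K_*=K$ and $\kappa\le\gamma/(1-\gamma)$. A condition equivalent to bounding $\kappa$ for $d=1$ appears in a different problem in [16].

## 4. Tree-based orthogonal matching pursuit algorithm

**Algorithm 4.1 (TOMP [1]).** The parameters are $d\ge1$, a relaxation parameter $\alpha\in[0,1]$, a noise level $\eta\ge0$ and a column limit $S$. Let $\Lambda_0$ be the set of roots. For $k=0,1,\dots$:

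1. Compute a least-squares solution $\hat x_k$ supported in $\Lambda_k$. Put $r_k=b-A\hat x_k$ and $R_k=\|r_k\|^2$.
2. Stop and return $\hat x=\hat x_k$ if $\|r_k\|\le8\eta$, if $|\Lambda_k|>S$, or if all nodes are selected.
3. The *candidates* are the unselected nodes at most $d$ levels below a node of $\Lambda_k$. Let $g_k$ be the maximum of $|\langle a_i,r_k\rangle|$ over the candidates. The *finalists* are the candidates with $|\langle a_i,r_k\rangle|\ge\alpha g_k$.
4. Form $\Lambda_{k+1}$ by adding one finalist and its ancestors. Choose the finalist that gives the smallest new residual, breaking ties by index.

Each $\Lambda_k$ is rooted, and an iteration adds at most $d$ nodes. Since the selected spans are nested,
$$
\langle r_i,r_k\rangle=R_k\qquad(i\le k). \tag{3}
$$
For Gaussian matrices we take $S=M/2$, as suggested in [1].

## 5. Analysis of TOMP

Section 5.1 proves the reconstruction conditions. Section 5.2 examines the assumptions on the signal, Section 5.3 proves the lower bound, and Section 5.4 counts operations.

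### 5.1. Reconstruction conditions

We first recall the earlier condition.

**Definition 5.1 (Cumulative coherence [3]).** For unit columns, $\mu_1(s)$ is the maximum of $\sum_{j\in I}|\langle a_i,a_j\rangle|$ over sets $I$ of size $s$ and indices $i\notin I$.

Theorem 6.4 of [1] asserts exact recovery when
$$
\alpha\mu_1(K)+\mu_1(K-1)<1, \tag{4}
$$
for tree-supported signals whose largest magnitude at each level decreases with depth. For $s<\sqrt{N-1}$ one has $\mu_1(s)\ge s\sqrt{(N-M)/(M(N-1))}$ [4, Theorem 5.8]. Thus (4) forces $M>(K-1)^2/2$ whenever $N\ge\max\{2M,K^2\}$.

Our approach transfers the weight of each hidden coefficient to its visible ancestors. For a non-root $f\in T$, define
$$
z_f=x_{D_f}-\sum_{u\in D_f}\frac{x_u^2}{\|x_{P(f,u)}\|^2}\,x_{P(f,u)} .
$$
Let $\partial_k$ be the set of nodes of $T\setminus\Lambda_k$ whose parent lies in $\Lambda_k$, and put
$$
Z_k=\sum_{f\in\partial_k}\langle r_k,Az_f\rangle .
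$$
The sets $T_f$, $f\in\partial_k$, partition $T\setminus\Lambda_k$.

**Lemma 5.2.** *The vector $z_f$ is supported in $T_f$, is orthogonal to $x$, and satisfies $\|z_f\|^2\le\kappa_f\|x_{T_f}\|^2$. At every iteration,*
$$
R_k\le\langle r_k,\zeta\rangle+Z_k+g_k\sum_{u\in T\setminus\Lambda_k}\sqrt{w_u}\,|x_u| . \tag{5}
$$

**Proof.** We have $\langle z_f,x\rangle=\|x_{D_f}\|^2-\sum_{u\in D_f}x_u^2=0$. The two parts of $z_f$ have disjoint supports, so the triangle and Cauchy–Schwarz inequalities give
$$
\|z_f\|^2\le\|x_{D_f}\|^2+\Big(\sum_{u\in D_f}\frac{x_u^2}{\|x_{P(f,u)}\|}\Big)^2\le\|x_{D_f}\|^2+\kappa_f\|x_{D_f}\|^2 .
$$
Also $\|x_{D_f}\|^2\le\kappa_f\|x_{W_f}\|^2$, because $P(f,u)\subseteq W_f$. The norm bound follows.

If $f\in\partial_k$, then every node of $W_f$ is a candidate. The vector $x_{T_f}-z_f$ is supported in $W_f$, and
$$
\|x_{T_f}-z_f\|_1\le\sum_{u\in W_f}|x_u|+\sum_{u\in D_f}\frac{\sqrt d\,x_u^2}{\|x_{P(f,u)}\|}\le\sum_{u\in T_f}\sqrt{w_u}\,|x_u| .
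$$
Inserting this in $R_k=\langle r_k,b\rangle=\langle r_k,\zeta\rangle+\sum_{f\in\partial_k}\langle r_k,Ax_{T_f}\rangle$ gives (5). ∎

Call $k$ *active* if $k\le43K_*$, the algorithm reaches step $k$, and $\|r_k\|>8\eta$. As in [8,9], we allow wrong selections and count iterations through the decrease of the residual.

**Lemma 5.3.** *Suppose that $\delta_{45dK_*}\le1/3$, $S\ge45dK_*$ and $\|\zeta\|\le\eta$. Then every active $k$ satisfies*
$$
\|x_{T\setminus\Lambda_k}\|^2\le\|x-\hat x_k\|^2\le2R_k . \tag{6}
$$
*If in addition $Z_k\le\frac38R_k$ for every active $k$, then TOMP stops within $43K_*$ iterations and $\|x-\hat x\|\le12\eta$.*

**Proof.** For $k\le43K_*$, the set $T\cup\Lambda_k$ together with any one candidate and its ancestors has at most $45dK_*$ nodes. Hence the column limit is not exceeded, every candidate has $\|a_i\|^2\le4/3$, and
$$
\|x-\hat x_k\|\le\sqrt{3/2}\,(\|r_k\|+\eta). \tag{7}
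$$
For active $k$ this gives (6), since $\frac32(\frac98)^2<2$. If all nodes are selected then $\|r_k\|\le\eta$, so an iteration is performed at every active step.

Define
$$
\phi(g)=4\sum_{u\in T}\big(g\sqrt{w_u}\,|x_u|-x_u^2/8\big)_+ .
$$
Let $k$ be active. Then $\langle r_k,\zeta\rangle\le R_k/8$, so (5), (6) and the assumption on $Z_k$ yield
$$
\frac{R_k}2\le\frac{\phi(g_k)}4+\frac{\|x_{T\setminus\Lambda_k}\|^2}8\le\frac{\phi(g_k)}4+\frac{R_k}4 .
$$
Thus $R_k\le\phi(g_k)$. The function $\phi$ is continuous, and strictly increasing where it is positive. Let $\psi$ be its inverse on $(0,\infty)$, so that $g_k\ge\psi(R_k)$.

A candidate attaining $g_k$ is a finalist for every $\alpha$. Step 4 therefore gives $R_k-R_{k+1}\ge\frac34g_k^2$, and so
$$
1\le\frac43\int_{R_{k+1}}^{R_k}\frac{dR}{\psi(R)^2}.
$$
Summing, the number of active steps is at most
$$
\frac43\int_0^\infty\frac{\phi'(g)}{g^2}\,dg=\frac43\sum_{x_u\ne0}4\sqrt{w_u}\,|x_u|\cdot\frac{8\sqrt{w_u}}{|x_u|}\le\frac{128}3K_*<43K_* .
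$$
Hence some $k\le43K_*$ has $\|r_k\|\le8\eta$, and (7) gives the error bound. ∎

**Theorem 5.4 (Deterministic condition).** *Let $\alpha\in[0,1]$, $S\ge45dK_*$ and $\max\{1,\sqrt\kappa\}\,\|\zeta\|\le\eta$. If*
$$
\delta_{45dK_*}\le\min\Big\{\frac13,\ \frac1{12\sqrt\kappa}\Big\},
$$
*then TOMP stops within $43K_*$ iterations and $\|x-\hat x\|\le12\eta$.*

**Proof.** Let $k$ be active, and put $z=\sum_{f\in\partial_k}z_f$ and $h=x-\hat x_k$. Since $h$ agrees with $x$ outside $\Lambda_k$, Lemma 5.2 and (6) give $\langle z,h\rangle=0$, $\|z\|^2\le2\kappa R_k$ and $\|h\|^2\le2R_k$. Both vectors are supported in $T\cup\Lambda_k$. As $r_k=Ah+\zeta$,
$$
Z_k\le\delta_{45dK_*}\|h\|\|z\|+\sqrt{4/3}\,\|\zeta\|\|z\|\le\Big(\frac16+\frac{\sqrt{8/3}}8\Big)R_k<\frac38R_k .
$$
Lemma 5.3 applies. ∎

By (1), with high probability a single Gaussian matrix with $O((1+\kappa)dK_*)$ rows serves all signals obeying given bounds on $\kappa$ and $K_*$. In Example 2, with $\gamma$ fixed, this is $O(K)$.

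For a general monotone signal, $\kappa$ can be of order $K/d$. We now remove the dependence on $\kappa$ when the signal is fixed. The proof uses an auxiliary run as in [6], the Brownian structure of residual correlations found in [7], and sequential Gaussian conditioning as in [17]. The additional difficulty is that the columns being tested belong to the support and may influence the finalist sets.

**Lemma 5.5.** *Let $x$ be fixed and $A$ Gaussian, and let $(\zeta,A_{T^c})$ be independent of $A_T$. For each non-root $f\in T$ there is a random variable $\xi_f\ge0$ with $\Pr(\xi_f>s)\le e^{-s}$ for $s\ge0$, such that*
$$
\langle r_k,Az_f\rangle\le\frac{\|x_{T_f}\|^2}8+\frac{4\kappa_f\xi_f}{M}R_k
$$
*at every step with $f\notin\Lambda_k$.*

**Proof.** We may assume $z_f\ne0$. Let $U$ consist of $f$ and all its descendants. Consider a modified run that forms the finalist set as usual, then discards the finalists in $U$, and stops if none remain. It agrees with TOMP as long as TOMP has not selected $f$. It therefore suffices to prove the bound for the modified run, whose residuals we denote by $r_k$ in this proof. They satisfy (3), and the bound is trivial when $r_k=0$.

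Let $\Pi$ be the orthogonal projector onto the vectors that are supported in $T_f$ and orthogonal to $x$. Put $G=A\Pi$ and $A'=A(I-\Pi)$. Then $G$ is independent of $(A',\zeta)$, and this pair determines $b$ and all columns outside $U$. Define
$$
\mathcal G_k=\sigma(A',\zeta,G^{\mathsf T}r_0,\dots,G^{\mathsf T}r_k),\qquad\mathcal G_{-1}=\sigma(A',\zeta).
$$
The modified run uses the columns in $U$ only through $A^{\mathsf T}r_k=A'^{\mathsf T}r_k+G^{\mathsf T}r_k$. Hence $r_k$ is $\mathcal G_{k-1}$-measurable. Orthogonal components of a Gaussian matrix are independent. By induction, given $\mathcal G_{k-1}$, the restriction of $G^{\mathsf T}$ to $\{r_0,\dots,r_{k-1}\}^\perp$ therefore has its unconditional Gaussian law.

Put $v_0=r_0/R_0$ and $v_k=r_k/R_k-r_{k-1}/R_{k-1}$. By (3), $v_k$ is orthogonal to $r_0,\dots,r_{k-1}$, and $\|v_k\|^2=1/R_k-1/R_{k-1}$, where $1/R_{-1}=0$. Since $Az_f=Gz_f$, the process $X_k=\langle r_k,Az_f\rangle/R_k$ has conditionally centered Gaussian increments with variances
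$$
\sigma^2(1/R_k-1/R_{k-1}),\qquad\sigma^2=\|z_f\|^2/M .
$$

Let $\beta=\|x_{T_f}\|^2/8$ and $\lambda=2\beta/\sigma^2$. Then
$$
\exp\Big(\lambda X_k-\frac{\lambda^2\sigma^2}{2R_k}\Big)=\exp\big(\lambda(X_k-\beta/R_k)\big),
$$
frozen after the last nonzero residual, is a nonnegative martingale of mean one. Ville's maximal inequality shows that $\xi_f=\sup_k\lambda(X_k-\beta/R_k)_+$ has the stated tail. Finally, $\lambda\ge M/(4\kappa_f)$ by Lemma 5.2. ∎

**Theorem 5.6 (Gaussian measurements).** *Let $x$, $A$ and $\zeta$ be as in Lemma 5.5, let $\alpha\in[0,1]$, and suppose that $M\ge CdK_*$. Outside an event of probability at most*
$$
2e^{-cM}+L\exp\Big(-\frac{Md}{64K_*}\Big),
$$
*the bound $\|\zeta\|\le\eta$ implies that TOMP stops within $43K_*$ iterations with $\|x-\hat x\|\le12\eta$.*

*In particular, a fixed monotone signal is recovered exactly from noiseless data, with $\eta=0$ and with probability at least $1-2e^{-cM}-(2L)^{-10}$, whenever*
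$$
M\ge CK\Big(d+\frac{\ln 2L}{d}\Big).
$$

**Proof.** By (1), $\delta_{45dK_*}\le1/3$ except with probability $2e^{-cM}$. Also $S=M/2\ge45dK_*$. Put
$$
s=\frac{Md}{64K_*}\ge1,\qquad Y=\sum_{\text{all }f}\kappa_f(\xi_f-s)_+ .
$$
By (2) and Lemma 5.5, $\mathbb EY\le(LK_*/d)e^{-s}$. No independence among the $\xi_f$ is needed. Markov's inequality gives $\Pr(Y>M/64)\le Le^{-s}$.

Outside these two events, (2) gives, for all $k$ simultaneously,
$$
\sum_{f\in\partial_k}\kappa_f\xi_f\le\frac{sK_*}{d}+Y\le\frac M{32}.
$$
Lemma 5.5 and (6) then show that $Z_k\le R_k/4+R_k/8$ at every active step. Lemma 5.3 completes the proof. ∎

The noise may include $Ax'$ for a fixed tail $x'$ supported outside $T$, so the theorem also applies to compressible signals.

### 5.2. The assumptions on the signal

Decay of the level maxima, as assumed in [1], does not imply that the largest missing coefficient is a candidate. Lemma 6.3 of [1] overlooks the case in which different branches have been explored to different depths. The next result shows that the conclusion itself can fail, and that the order $\kappa^{-1/2}$ in Theorem 5.4 cannot be improved.

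**Proposition 5.7.** *Fix $d\ge1$. In each case below there are a binary tree, a matrix with unit columns and a signal that TOMP does not recover from noiseless data, for any $\alpha$ and $S$.*

*(a) The signal has $K=2d+3$, its level maxima decrease strictly down to depth $L$, and $\mu_1(K)$ is as small as desired.*

*(b) For any given integers $m>d$ and $s\ge1$, the signal is monotone, $\kappa=m/d$ and $\delta_s\le3/\sqrt\kappa$.*

**Proof.** One branch below the root consists of a path $P$ of $d$ nodes, followed by a set $D$ of $m$ descendants of its last node. The root and the other branch form a set $Q$ of $n$ nodes, where $m$ divides $n$.

Assign the standard basis of $\mathbb R^{P\cup Q}$ as the columns of $P\cup Q$. Partition $Q$ into $m$ equal parts with normalized indicator vectors $h_u$, $u\in D$. For $0<\beta<m/\sqrt d$, set
$$
a_u=\sqrt{1-d\beta^2/m^2}\;h_u-\frac\beta m\mathbf 1_P\qquad(u\in D).
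$$
Let $x$ equal $\beta$ on $P$ and $1$ on $D$, and let it be nonnegative on $Q$.

Then $b$ vanishes on $P$ and is positive on $Q$. As long as only nodes of $Q$ have been selected, no node of $D$ is a candidate. Nodes of $P$ have zero correlation and do not reduce the residual, whereas each candidate in $Q$ does. Once $Q$ is exhausted the residual is zero. Thus TOMP selects only nodes of $Q$, and $\hat x_D=0$.

For (a), take $m=1$ and $\beta<1$. On $Q$, put the values $d+3,d+2,\dots,2$ along a path starting at the root, and zero elsewhere. Inner products of distinct columns have magnitude at most $\max\{\beta,n^{-1/2}\}$, which can be made arbitrarily small.

For (b), take $\beta=1$, and let $x$ be $1$ at the root and zero on the rest of $Q$. Then $\kappa=m/d$. Bounding the $D\times P$, $D\times D$ and $D\times Q$ blocks of $A^{\mathsf T}A-I$ separately gives
$$
\delta_s\le\sqrt{d/m}+d/m+\sqrt{sm/n},
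$$
which is at most $3/\sqrt\kappa$ for large $n$. ∎

### 5.3. Effect of the search depth

Both terms in the bound of Theorem 5.6 are necessary.

**Theorem 5.8.** *There is an absolute constant $c_0>0$ with the following property. Let the forest consist of $n$ complete binary trees of height $L$, where $2\le L\le n\le2^{L/8}$, and put $K=2n$. There is a monotone signal with $K$ nonzero coefficients such that, for $1\le d\le L$, $\alpha=1$ and*
$$
M\le c_0K\Big(d+\frac{\ln L}d\Big),
$$
*TOMP fails to recover it from noiseless Gaussian measurements with probability at least $1/2$.*

**Proof.** Put $\ell=\lfloor L/2\rfloor$. Let $x$ equal $1$ on all roots, on a path $u_1,\dots,u_\ell$ at depths $1,\dots,\ell$ of the first tree, and on $n-\ell$ descendants of $u_\ell$ chosen so that the support is rooted. Let $x$ vanish elsewhere.

If $M<2n$, the roots already exceed the column limit and TOMP fails. Assume therefore that $\rho=M/n\ge2$. The hypothesis gives $\rho\le4c_0d$ or $\rho d\le4c_0\ln L$. Below, $o(1)$ denotes a quantity tending to zero as $c_0\to0$, uniformly in the other parameters.

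*Pruned runs.* Let $U$ be a set of non-root nodes of the first tree that is closed under taking descendants and meets the support. The *pruned run* applies TOMP to the same $b$ with $U$ deleted. It does not exhaust the remaining forest, which has more than $M$ nodes. Using its residuals and maximal correlations, define
$$
\mathcal S=\{a\in\mathbb R^M:|\langle a,r_k\rangle|<g_k\text{ at each of its iterations}\}.
$$
This set is symmetric and convex. Let $q$ be its measure under $N(0,I/M)$.

Since $\alpha=1$, TOMP agrees with the pruned run until it selects a node of $U$. Before that time, only the top $d$ levels of $U$ can contain candidates; call their columns *visible*. If all visible columns lie in $\mathcal S$, then TOMP never enters $U$ and fails.

*Case 1: $\rho\le4c_0d$.* Here $d\ge1/(2c_0)$. Let $U$ consist of all non-root nodes of the first tree. It has $\nu=2^{d+1}-2$ visible columns.

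Consider an auxiliary experiment in which the columns in $U$ are replaced by independent copies while $b$ is kept. The pruned run is unchanged. Now the $n$ trees are exchangeable, and ties have probability zero.

Given the pruned run, the first tree is entered with probability $1-q^\nu$. By symmetry, the first finalist chosen there is uniform among the $\nu$ visible nodes. With probability at least $1/2$ it has depth $d$ and brings in $d$ nodes. At most $M/2+d\le M$ nodes are selected in total, so exchangeability gives
$$
n\cdot\frac d2\,\mathbb E(1-q^\nu)\le M,\qquad\text{whence}\qquad\mathbb E(1-q^\nu)\le8c_0 .
$$
With probability $1-o(1)$ we therefore have $q^\nu\ge0.9$, which implies $1-q\le2^{-d}$. Also $y=Ax_U$ satisfies $\|y\|^2\le2n$ with probability $1-o(1)$.

Return to the actual experiment. Condition on $y$ and the columns outside $U$, and assume these bounds. The visible columns off the support all lie in $\mathcal S$ with probability at least $0.9$.

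Each support column in $U$ has conditional law $N(y/n,(1-1/n)I/M)$. Its likelihood ratio with respect to the centered law has second moment at most $e^{4\rho}$. The centered law gives $\mathcal S$ measure at least $q$, by convexity. By Cauchy–Schwarz, the column lies outside $\mathcal S$ with probability at most $e^{2\rho}2^{-d/2}$.

There are $d$ visible support columns if $d\le\ell$, and at most $n\le2^{d/4}$ otherwise. For large $d$ the number is at most $2^{d/4}$ in both cases. Some of them lies outside $\mathcal S$ with probability at most $e^{8c_0d}2^{-d/4}=o(1)$. Thus TOMP fails with probability at least $0.9-o(1)$.

*Case 2: $\rho d\le4c_0\ln L$.* Here $L\ge e^{1/(2c_0)}$, $d\le\ln L$ and $M\le n\ln L$. For $1\le j\le J=\lfloor\ell/d\rfloor$, let $U_j$ consist of $u_{(j-1)d+1}$ and all its descendants. It has $2^d-1$ visible columns, exactly $d$ of which are in the support. Put
$$
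y_j=Ax_{U_j},\qquad m_j=\|x_{U_j}\|^2\in[n/2+d,\ n].
$$
Let $\mathcal F_j$ be generated by $b$ and the columns outside $U_j$. These $\sigma$-fields increase with $j$. The $j$th pruned run, its set $\mathcal S_j$ and the measure $q_j$ of that set are $\mathcal F_j$-measurable.

Let $\Psi(t)=\Pr(|N(0,1)|\le t)$, and define $\theta$ by $\Psi(\theta)^{2^d-1}=e^{-8}$. Let $E_j\in\mathcal F_j$ be the event that $\|y_j\|^2\le2n$ and that, at every iteration of the $j$th pruned run,
$$
c_1n\le R_k\le4n,\qquad g_k\ge\theta\sqrt{R_k/M}, \tag{8}
$$
where $c_1$ is a small absolute constant.

*Step 1: $\Pr(E_j^c)\le Ce^{-cn}$.* The upper bounds on $\|y_j\|^2$ and on $R_k\le\|b\|^2$ are chi-square tail bounds.

For a fixed rooted $\Lambda$ disjoint from $U_j$ with $|\Lambda|\le M/2$, the squared residual has law $\|x_{\Lambda^c}\|^2\chi^2_{M-|\Lambda|}/M$, and $\|x_{\Lambda^c}\|^2\ge n/2$. We use $\Pr(\chi_p^2\le\epsilon p)\le(e\epsilon)^{p/2}$ and sum over the at most $2^M$ such sets. For a small absolute $\epsilon$, this gives the lower bound on $R_k$ except with probability $e^{-M}$.

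For the bound on $g_k$, let $\Lambda^h$ be the set of nodes of $\Lambda_k$ that lie in trees $2,\dots,n$ and have depth at most $h$. Since $|\Lambda^0|=n-1$ and $|\Lambda_k|\le n\ln L$, some $h\le L/2$ satisfies $|\Lambda^{h+1}|\le\frac32|\Lambda^h|$. Put $m=|\Lambda^h|\ge n-1$.

The nodes of $\Lambda^h$ have $2m$ children, so the set $F$ of their unselected children has at least $m/2$ members. As $h+d\le L$, these members head disjoint subtrees containing $2^d-1$ candidates each. For given $m$ there are at most $4^m\cdot2^{2m}=16^m$ possible sets $F$.

Fix $F$ and $k$. If no node of $F$ has been selected by step $k$, then $r_k$ equals the residual of the run with these subtrees also deleted. The latter residual is independent of their columns. Hence the probability that $F$ is unselected and all these candidates have correlation below $\theta\sqrt{R_k/M}$ is at most $\Psi(\theta)^{(2^d-1)m/2}=e^{-4m}$. Summing over $k$, $m$ and $F$ gives
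$$
M\sum_{m\ge n-1}(16e^{-4})^m\le Ce^{-cn}.
$$

*Step 2: $q_j^{2^d}\ge e^{-Cd}$ on $E_j$.* For an independent $a\sim N(0,I/M)$, identity (3) shows that $(\sqrt M\langle a,r_k\rangle)_k$ has the law of $(B(R_k))_k$, where $B$ is a standard Brownian motion. By (8) and scaling,
$$
q_j\ge q_*:=\Pr\big(|B(t)|<\theta\sqrt t\ \text{ for all }c_1/4\le t\le1\big)>0 .
$$
This settles bounded $d$.

For large $d$, we have $2^{-d}\le1-\Psi(\theta)\le16\cdot2^{-d}$, and hence $2\le\theta^2\le2d$. Cover $[c_1/4,1]$ by $C\theta^2$ intervals $[t,(1+\theta^{-2})t]$. By the reflection principle and the Gaussian tail estimate, the constraint is violated on any one of them with probability at most
$$
2\big(1-\Psi(\theta-1/\theta)\big)\le C\big(1-\Psi(\theta)\big).
$$
Thus $1-q_*\le Cd\,2^{-d}$, which proves the claim.

*Step 3: some $U_j$ is never entered.* Let $\mathcal B_j$ be the event that all visible columns of $U_j$ lie in $\mathcal S_j$. For $j<J$ it belongs to $\mathcal F_{j+1}$.

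Given $\mathcal F_j$, the columns off the support are independent with their original law. The $d$ visible support columns are jointly Gaussian, with mean and covariance
$$
\mu=\mathbf 1_d\otimes y_j/m_j,\qquad\Sigma=\big(I_d-\mathbf 1_d\mathbf 1_d^{\mathsf T}/m_j\big)\otimes I/M\preceq I/M .
$$
On $E_j$,
$$
\mu^{\mathsf T}\Sigma^{-1}\mu=\frac{Md\,\|y_j\|^2}{m_j(m_j-d)}\le8\rho d .
$$

We use two classical facts about a symmetric convex set. Shifting $N(0,\Sigma)$ by $\mu$ leaves at least the fraction $\exp(-\mu^{\mathsf T}\Sigma^{-1}\mu/2)$ of its measure, as follows by averaging the densities at $\pm\mu$. Decreasing the covariance of a centered Gaussian does not decrease its measure [18]. Applying these to $\mathcal S_j^d$, we obtain on $E_j$
$$
\Pr(\mathcal B_j\mid\mathcal F_j)\ge e^{-4\rho d}q_j^{2^d}\ge e^{-C\rho d}\ge L^{-1/2},
$$
provided $c_0$ is small. Since $L/(4\ln L)\le J\le n$, successive conditioning gives
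$$
\Pr(\text{no }\mathcal B_j\text{ occurs})\le\sum_j\Pr(E_j^c)+(1-L^{-1/2})^J=o(1).
$$
Thus TOMP fails with probability $1-o(1)$. A sufficiently small $c_0$ completes the proof. ∎

On these forests $\log N$ is of order $L$. For $\alpha=1$ and $d\le L$, the number of Gaussian measurements needed to recover each fixed monotone signal with $K$ coefficients, with probability $3/4$, is therefore
$$
\Theta\Big(K\Big(d+\frac{\log\log N}{d}\Big)\Big).
$$
The best search depth has order $\sqrt{\log\log N}$.

### 5.4. Computational complexity

When Theorem 5.4 or 5.6 applies, TOMP selects at most $45dK_*$ nodes. Each has fewer than $2^{d+1}$ descendants within $d$ levels, so only $O(d2^dK_*)$ columns are ever read.

With a single finalist per iteration and the Gram–Schmidt implementation of [1], the total cost is $O(d2^dMK_*^2)$ operations. This count does not involve $N$. For monotone signals and $d=\lceil\sqrt{\ln2L}\,\rceil$, the algorithm uses $O(K\sqrt{\log2L})$ measurements and reads $KL^{o(1)}$ columns.

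## 6. Discussion

For monotone signals, Theorem 5.6 replaces the quadratic requirement of [1] by a nearly linear one. On complete forests with fixed $d$, it replaces the factor $\log N$ in the Gaussian guarantees for OMP [6,7] by $\log\log N$. It does not reduce the $O(K)$ measurement count of the global methods [10–13], and Theorem 5.8 shows that TOMP with $\alpha=1$ cannot match that count on all monotone signals. Unlike those methods, TOMP reads only a small part of the matrix. On the class of Example 2 it also attains $O(K)$ measurements uniformly.

Our conditions improve the number of measurements, but they are not implied by (4) for each individual matrix. They allow $43K_*$ iterations and some wrong selections. They also require $K_*$ to be controlled, which decay of the level maxima alone does not ensure. Proposition 5.7(a) shows that some change to the hypotheses of [1] is unavoidable.

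## 7. Concluding remarks

We have given deterministic and probabilistic recovery conditions for TOMP that hold for every relaxation parameter and tolerate noise. For monotone signals on the forests of Theorem 5.8, with $\alpha=1$, they determine the Gaussian measurement requirement up to a constant factor. The sharp constants, and a matching lower bound for $\alpha<1$, remain open.
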